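\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{alphatheorem}{Theorem}
\renewcommand{\thealphatheorem}{\Alph{alphatheorem}}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{In large electorates, balanced staggering minimizes single-party sweeps exactly when winning regions are convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey and Sahi showed that holding elections together makes it more likely that one party wins them all, and they left open the case of ranked ballots. We consider $n$ elections with a common electorate and a common rule. Each voter may be called to the polls a prescribed number of times, a divisor of $n$. We ask which schedule makes a sweep least likely.

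Suppose that the tallies at which a party wins form a convex set. We prove that its sweep probability is minimized by \emph{balanced staggering}, which splits each voter's elections at random into equal groups. This holds up to an additive error that vanishes in large electorates.

We also prove the converse, for ranked-ballot rules that depend only on vote shares, ignore perfectly split groups of voters, and satisfy a mild regularity condition. If balanced staggering is optimal for a party in every large electorate of single voters and couples, then that party's winning region is convex. Among such rules that are neutral and always give a winner, optimality therefore characterizes the \emph{scoring rules}, such as the Borda Count.

\textbf{MSC Classification:} 60E15 91B12 91B14 52A40. \quad\textbf{JEL Classification:} D71, D72

\textbf{Keywords:} Staggered elections, single-party sweeps, scoring rules, Gaussian correlation inequality.

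\section{Introduction}

Every poll date costs money, and the usual way to economize is to hold several elections at once. Dubey and Sahi \cite{DS} identified a side effect. Suppose that preferences are fixed and only turnout is random. Elections held on one date are then decided by the same voters, so their outcomes tend to agree. The theorem of \cite{DS} says that merging poll dates, for any voters, weakly raises every party's probability of a \emph{sweep}, that is, of winning all the elections.

Two questions remain. The first concerns design. An election commission that can afford two poll dates per voter still has to choose which elections go together, and it may choose differently in different regions. No two such schedules are related by merging dates, so the theorem does not compare them. Which one makes a sweep least likely?

The second question is raised in \cite[Section 3.2]{DS}. The proof there requires each voter to be consistently for or against each party. A ranked ballot need not behave in this way, since it helps a second choice against a third and hurts it against a first. What happens under the Borda Count, the Two Round System or the Alternative Vote?

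The two questions turn out to be linked. \smallskip

\emph{When a large electorate votes repeatedly under a scoring rule, one schedule is asymptotically optimal for all parties at once, whatever their strengths. Within a broad class of ranked-ballot rules, that schedule has this property only for scoring rules.} \smallskip

The theorem of \cite{DS} itself does not extend to ranked ballots. Under the Borda Count, merging two dates can lower a party's sweep probability. Under the Alternative Vote, a schedule with shared dates can even produce fewer sweeps than completely separate elections. Both effects persist in arbitrarily large electorates.

\subsection{Main results}

Throughout, there are $n\ge2$ elections with the same electorate and the same rule. Any coin tosses that settle ties are independent across elections. As in \cite{DS}, a staggered schedule $\Pi=(\pi_h)$ assigns to each voter $h$ a partition $\pi_h$ of the elections, whose blocks are her poll dates. We write $S_s(\Pi)$ for the probability that party $s$ sweeps.

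Country A has $q\ge2$ parties, and hence $d=q!$ possible rankings. Voter $h$ has a fixed ranking. She turns out with probability $p_h$, independently of other voters and of her other dates. Her \emph{return} on a given date is the vector $Y_h\in\R^d$ that equals the unit vector of her ranking if she turns out, and zero otherwise. The country uses a \emph{scoring rule}: a ballot gives $w_a$ points to the party in position $a$, and the highest total wins. The $w_a$ are arbitrary real numbers, not all equal.

Let $V_h$ be the covariance matrix of $Y_h$. We assume that $V=\sum_hV_h$ is invertible, and we measure the influence of individual voters by
\[
\delta=\sum\nolimits_h\E\,\big|V^{-1/2}(Y_h-\E Y_h)\big|^3 .
\]
An electorate is \emph{large} when $\delta$ is small. For example, $\delta=O(m^{-1/2})$ if there are $m$ voters, each ranking is held by a fixed positive share of them, and the $p_h$ stay away from $0$ and $1$. The letter $C$ denotes constants that depend only on $n$ and $d$.

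\begin{alphatheorem}\label{ThA}
In Country A, let $\omega_s$ be the probability that party $s$ wins a single election. Every schedule satisfies $S_s(\Pi)\ge\omega_s^n-C\delta^{1/4}$. Thus, up to this error, separate elections make a sweep least likely.
\end{alphatheorem}

Country B is divided into \emph{units} $h$, which may be voters, households or whole constituencies. The return $Y_h$ is now any random vector in some $\R^d$ with a finite third moment, and $V$ is again assumed invertible. Returns are drawn independently for each unit and each of its dates, and a return counts in all the elections that the unit holds on that date. The tally $T_l$ of election $l$ is the sum of its returns. Party $s$ has a closed \emph{winning region} $K_s\subset\R^d$. It wins when the tally is in the interior of $K_s$ and loses when the tally is outside $K_s$.

Unit $h$ has a \emph{budget} $k_h$, which is a divisor of $n$. A schedule is \emph{within budget} if each $\pi_h$ has at most $k_h$ blocks. \emph{Balanced staggering} chooses the $\pi_h$ independently, each uniformly among the partitions into $k_h$ blocks of equal size. Let $S_s^*$ be the resulting probability that $s$ sweeps.

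\begin{alphatheorem}\label{ThB}
In Country B, if $K_s$ is convex, then every schedule within budget satisfies $S_s(\Pi)\ge S_s^*-C\delta^{1/4}$.
\end{alphatheorem}

Country C uses ranked ballots, so that $d=q!$ again. Its units are households of one or two voters with fixed rankings, who turn out together. Its rule is subject only to the following conditions, in which $\one=(1,\dots,1)$.

(a) Each $K_s$ is invariant under positive scaling and under adding real multiples of $\one$. Thus only vote shares matter, and a group with one ballot of each kind cancels out.

(b) Each $K_s$ is the closure of its interior and has a boundary of measure zero. The interiors are pairwise disjoint.

All the rules named above qualify. A rule is \emph{decisive} if the $K_s$ cover $\R^d$, and \emph{neutral} if relabelling the parties permutes the $K_s$ accordingly.

We say that balanced staggering is \emph{asymptotically optimal} for $s$ if, for every $n$ and $\varepsilon>0$, there is a $\delta_0>0$ such that $S_s(\Pi)\ge S_s^*-\varepsilon$ for all electorates with $\delta<\delta_0$, all budgets, and all $\Pi$ within budget.

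\begin{alphatheorem}\label{ThC}
In Country C, balanced staggering is asymptotically optimal for party $s$ if and only if $K_s$ is convex. If the rule is neutral and decisive, this holds if and only if the rule is a scoring rule, up to the treatment of ties.
\end{alphatheorem}

Theorem \ref{ThA} is the case $k_h=n$ of Theorem \ref{ThB}. We derive Theorem \ref{ThB} from a Gaussian inequality, Theorem \ref{ThD}, whose case of a half-line is due to Mulgund \cite{Mul}. The converse in Theorem \ref{ThC} needs a different idea. Optimality forces a certain hypersurface to have nonnegative curvature, and the classification of such hypersurfaces then forces $K_s$ to be convex.

\subsection{Structure of the paper}

Section \ref{sec:proofs} contains the proofs, followed by an inequality of Sidorenko type, Theorem \ref{ThE}. Section \ref{sec:examples} gives the counterexamples mentioned above. Sections \ref{sec:systems} and \ref{sec:designs} discuss which electoral systems are covered and how much staggering achieves. Section \ref{sec:earlier} describes the earlier work on which we build.

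\section{Proofs}\label{sec:proofs}

We begin with the Gaussian inequality. The letter $G$ always denotes a standard Gaussian vector, and $\preceq$ is the semidefinite order.

\begin{alphatheorem}\label{ThD}
Let $X_1,\dots,X_n$ be jointly Gaussian vectors in $\R^d$ with a common mean and a common covariance $U$. Suppose that for all $a_1,\dots,a_n\in\R^d$, with $a=\sum_la_l$,
\begin{equation}\label{cond}
\Var\Big(\sum\nolimits_l\langle a_l,X_l\rangle\Big)\ge\frac1n\langle a,Ua\rangle .
\end{equation}
Then every upper semicontinuous log-concave $f:\R^d\to[0,1]$ satisfies
\[
\E\prod\nolimits_lf(X_l)\ge\big(\E f(X_1)\big)^n .
\]
In particular this holds for the indicator of any closed convex set.
\end{alphatheorem}

For a convex Lipschitz function $\varphi$ on $\R^N$ and $t>0$, define
\[
u_\varphi(t,x)=-\log\E\, e^{-\varphi(x+\sqrt t\,G)},\qquad
\mathcal T\varphi(t,y)=\sup_x\Big\{u_\varphi(t,x)-\frac{|x-y|^2}{2t}\Big\}.
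\]

\begin{lemma}\label{sub}
If $\varphi_1,\dots,\varphi_n$ are convex and Lipschitz on $\R^N$, then for every $y$,
\[
\mathcal T\Big(\sum\nolimits_l\varphi_l\Big)(1,y)\le\sum\nolimits_l\mathcal T\varphi_l(1,y).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be convex with Lipschitz constant $\Lambda$, and put $u=u_\varphi$. Then $u$ is smooth for $t>0$, is $\Lambda$-Lipschitz in $x$, and satisfies
\[
\partial_tu=\tfrac12\Delta u-\tfrac12|\nabla u|^2 .
\]
It is convex in $x$, because convolution preserves log-concavity \cite{Pre}. Differentiating twice shows that $I-t\nabla^2u$ is the covariance of $G$ after reweighting by $e^{-\varphi(x+\sqrt tG)}$. This matrix is therefore positive definite.

It follows that the expression defining $\mathcal T\varphi$ is strictly concave in $x$. It tends to $-\infty$ at infinity, so it has a unique maximizer. This point solves $x=y+t\nabla u(t,x)$, and it depends smoothly on $(t,y)$ by the implicit function theorem. With the derivatives of $u$ evaluated there, we obtain
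\[
\nabla\mathcal T\varphi=\frac{x-y}t=\nabla u,\qquad
\partial_t\mathcal T\varphi=\partial_tu+\frac{|x-y|^2}{2t^2}=\tfrac12\Delta u .
\]
Differentiating the first identity gives
\[
M:=\nabla^2\mathcal T\varphi=\nabla^2u\,(I-t\nabla^2u)^{-1}\succeq0 .
\]
Hence $\nabla^2u=M(I+tM)^{-1}$, and so
\begin{equation}\label{pde}
\partial_t\mathcal T\varphi=\tfrac12\Theta_t(\nabla^2\mathcal T\varphi),\qquad
\Theta_t(M):=\tr\big[M(I+tM)^{-1}\big].
\end{equation}

On positive semidefinite matrices $\Theta_t$ is increasing, since $t\Theta_t(M)=N-\tr(I+tM)^{-1}$. It is also subadditive, because $(I+tM+tM')^{-1}$ lies below both $(I+tM)^{-1}$ and $(I+tM')^{-1}$. Finally, the Lipschitz bounds give
\begin{equation}\label{init}
|\mathcal T\varphi(t,y)-\varphi(y)|\le t\Lambda^2/2+\log\E\, e^{\Lambda\sqrt t|G|}.
\end{equation}

Now put $\zeta=\mathcal T(\sum_l\varphi_l)-\sum_l\mathcal T\varphi_l$. By \eqref{init}, $\zeta$ is bounded on $(0,1]\times\R^N$ and tends to zero uniformly as $t\to0$. Suppose that $\zeta(1,y_0)>0$ for some $y_0$. For small $\varepsilon>0$, the function $\zeta-\varepsilon|y|^2/2-\varepsilon Nt$ then attains a positive maximum on $(0,1]\times\R^N$.

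At that point $\partial_t\zeta\ge\varepsilon N$ and $M\preceq\sum_lM_l+\varepsilon I$, where $M$ and $M_l$ are the Hessians of $\mathcal T(\sum_l\varphi_l)$ and $\mathcal T\varphi_l$. But \eqref{pde} gives
\[
2\,\partial_t\zeta=\Theta_t(M)-\sum\nolimits_l\Theta_t(M_l)\le\Theta_t(\varepsilon I)\le\varepsilon N,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThD}]
The cases $U=0$ and $\E f(X_1)=0$ are trivial. Otherwise, by choosing affine coordinates on the common support of the $X_l$, we may assume that their mean is zero and $U=I$. This preserves \eqref{cond}. The function $-\log f$ is the increasing limit of the convex Lipschitz functions $\inf_{x'}\{-\log f(x')+j|x-x'|\}$ as $j\to\infty$. So we may also assume that $f=e^{-\varphi}$ with $\varphi$ convex and Lipschitz.

Put $b=-\nabla u_\varphi(1,0)$. The concave function $u_\varphi(1,x)-|x-b|^2/2$ is stationary at $x=0$, so
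\begin{equation}\label{atb}
\mathcal T\varphi(1,b)=-\log\E f(X_1)-|b|^2/2 .
\end{equation}

Write $X_l=B_lG$, with $G$ in some $\R^N$ and $B_lB_l^{\mathsf T}=I$. Condition \eqref{cond} says that $|a|\le\sqrt n\,|\sum_lB_l^{\mathsf T}a_l|$. Hence the linear form $\sum_lB_l^{\mathsf T}a_l\mapsto\langle b,a\rangle$ is well defined on a subspace of $\R^N$ and has norm at most $\sqrt n|b|$. The vector $y$ that represents it satisfies
\[
B_ly=b\ \text{ for all }l,\qquad |y|^2\le n|b|^2 .
\]

Let $\varphi_l=\varphi\circ B_l$. We have $u_{\varphi_l}(1,x)=u_\varphi(1,B_lx)$ and $|B_lx-b|\le|x-y|$, so $\mathcal T\varphi_l(1,y)\le\mathcal T\varphi(1,b)$. Taking $x=0$ in the supremum, and then using Lemma \ref{sub} and \eqref{atb}, we get
\[
-\log\E\prod_lf(X_l)-\frac{|y|^2}2
\le\mathcal T\Big(\sum_l\varphi_l\Big)(1,y)
\le-n\log\E f(X_1)-\frac{n|b|^2}2 .
\]
Since $|y|^2\le n|b|^2$, the theorem follows.
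\end{proof}

We now return to elections. Allow the $\pi_h$ to be random, independently of each other and of the returns. This covers both fixed schedules and balanced staggering. The tallies have a common mean, and
\begin{equation}\label{cov}
\Cov(T_i,T_j)=\sum\nolimits_h\Prob(i\text{ and }j\text{ lie in one block of }\pi_h)\,V_h .
\end{equation}

\begin{lemma}\label{clt}
Let $(X_l)$ be jointly Gaussian with the same means and covariances as $(T_l)$. If $K_s$ is convex, then the probability that $s$ sweeps is within $C\delta^{1/4}$ of $\Prob(X_1,\dots,X_n\in K_s)$.
\end{lemma}

\begin{proof}
We may assume that $0<\delta<1$ and, after an affine change, that $V=I$ and $\E Y_h=0$. The vector $(T_l)\in\R^{nd}$ is a sum of independent centered terms, one for each unit. Their third absolute moments add up to at most $n^{3/2}\delta$.

For $0<\varepsilon<1$, mollification gives smooth functions $\chi_\pm:\R^d\to[0,1]$ with $\chi_-\le1_{\operatorname{int}K_s}$ and $1_{K_s}\le\chi_+$. They can be taken equal to $1_{K_s}$ outside the $3\varepsilon$-neighborhood of $\partial K_s$, with derivatives of order $j\le3$ bounded by $C\varepsilon^{-j}$. The sweep probability lies between the two numbers $\E\prod_l\chi_\pm(T_l)$.

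Replace the independent terms one at a time by Gaussians of the same covariance. By Taylor's formula, this changes each of the two numbers by at most $C\delta\varepsilon^{-3}$. The $3\varepsilon$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $C\varepsilon$ \cite[Section 3]{BR}. So replacing $\chi_\pm$ by $1_{K_s}$ now costs at most $C\varepsilon$. Take $\varepsilon=\delta^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThB}]
Under balanced staggering, two given elections are simultaneous for $h$ with probability $\rho_h=(n/k_h-1)/(n-1)$. Put $W=\sum_h\rho_hV_h$ and $U=V-W\succeq0$. Let $Z_0,\dots,Z_n$ be independent Gaussians, with $Z_0\sim N(\E T_1,W)$ and $Z_l\sim N(0,U)$ for $l\ge1$. By \eqref{cov}, the vectors $Z_0+Z_l$ have the means and covariances of the balanced tallies. By Lemma \ref{clt}, $S_s^*$ is within $C\delta^{1/4}$ of
\begin{equation}\label{value}
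\E\big[\Prob(Z_0+Z_1\in K_s\mid Z_0)^n\big].
\end{equation}

Now let $\Pi$ be within budget, and let $(X_l)$ be the corresponding Gaussian family. For a block $J$ write $a_J=\sum_{l\in J}a_l$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Var\Big(\sum_l\langle a_l,X_l\rangle\Big)=\sum_h\sum_{J\in\pi_h}\langle a_J,V_ha_J\rangle\ge\sum_h\frac{\langle a,V_ha\rangle}{k_h}.
\end{equation}
Since $1/k_h=\rho_h+(1-\rho_h)/n$, the right side equals $\langle a,Wa\rangle+\langle a,Ua\rangle/n$.

So if we subtract $W$ from every $d\times d$ block of the covariance of $(X_l)$, we are left with a positive semidefinite matrix that has diagonal blocks $U$ and satisfies \eqref{cond}. Let $(X'_l)$ be a centered Gaussian family with this covariance, independent of $Z_0$. Then $(X_l)$ has the law of $(Z_0+X_l')$. Theorem \ref{ThD}, applied conditionally on $Z_0$, shows that $\Prob(X_1,\dots,X_n\in K_s)$ is at least \eqref{value}. A second use of Lemma \ref{clt} finishes the proof.
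\end{proof}

For the converse we need two classical facts about a smooth, complete, connected hypersurface in $\R^{d+1}$, $d\ge2$, whose sectional curvatures are all nonnegative.

\begin{itemize}
\item[1)] If some sectional curvature is positive, the hypersurface is the boundary of a convex set (Sacksteder \cite{Sac}).
\item[2)] If all of them vanish, it is a cylinder over a plane curve, and so is invariant under translation by a $(d-1)$-dimensional subspace (Hartman and Nirenberg \cite{HN}).
\end{itemize}

\begin{lemma}\label{saddle}
Let $K\subset\R^d$ be invariant under positive scaling and equal to the closure of its interior. Put $g(z)=\Prob(z+G\in K)$. If $K$ is not convex, then at some point the Hessian of $\log g$ has both a positive and a negative eigenvalue.
\end{lemma}

\begin{proof}
Since $K$ is not convex, we have $d\ge2$ and $g>0$. Suppose that the Hessian of $\log g$ is semidefinite at every point, with a sign that may depend on the point. The graph of $\log g$ is a complete smooth hypersurface, and its second fundamental form is a multiple of this Hessian. By the Gauss equation its sectional curvatures are nonnegative.

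Note that, as $t\to\infty$, we have $g(tx)\to1$ for $x\in\operatorname{int}K$ and $g(tx)\to0$ for $x\notin K$.

In case 1), $\log g$ is concave or convex. A convex function on $\R^d$ that is bounded above is constant, so $\log g$ is concave in any event. Hence $g(tx)\to1$ for every $x$ on a segment joining two interior points of $K$. Such segments therefore lie in $K$, and taking closures shows that $K$ is convex.

In case 2), the subspace of translations is horizontal, because $\log g\le0$. So $g(z)$ depends only on one linear form $\langle\theta,z\rangle$, and the limiting behavior of $g(tx)$ depends only on the sign of $\langle\theta,x\rangle$. Each of the two open half-spaces is thus contained in $K$ or disjoint from its interior. So $K$ is a closed half-space or all of $\R^d$.

Both cases contradict the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThC}]
If $K_s$ is convex, Theorem \ref{ThB} gives optimality. Suppose that $K=K_s$ is not convex. We construct large electorates, with $n=4$, in which a fixed schedule beats balanced staggering by a constant amount.

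\emph{Step 1: the electorates.} Take $g$ and a point $z$ as in Lemma \ref{saddle}, and let $H=\nabla^2\log g(z)$. Choose orthonormal eigenvectors $\alpha,\beta$ of $H$ whose eigenvalues $\mu,\nu$ have opposite signs. The matrix $A=\alpha\beta^{\mathsf T}+\beta\alpha^{\mathsf T}$ satisfies
\[
\tr(AHAH)=2\mu\nu<0 .
\]
Let $v$ run over the vectors $e_i$ and $e_i+e_j$ with $i<j$, which are the ballots of single voters and of couples. The matrices $vv^{\mathsf T}$ span the symmetric matrices, so we can write $A=\sum_vc_vvv^{\mathsf T}$. Put $D=\sum_v|c_v|vv^{\mathsf T}$ and
\[
D_1=D+A,\qquad D_2=D-A,\qquad D_3=D .
\]
Then $D_r=\sum_vc_{r,v}vv^{\mathsf T}$ with all $c_{r,v}\ge0$.

Fix a small $\varepsilon>0$ and let $m\to\infty$. The electorate and the schedule $\Pi$ are as follows.

\begin{itemize}
\item There are $4m$ single voters of each ranking, with turnout probability $1/2$ and budget $4$. They vote on four separate dates.
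\item For $r=1,2,3$ and each $v$, there are $\lfloor4m\varepsilon c_{r,v}\rfloor$ households casting $v$, with turnout probability $1/2$ and budget $2$. They use the $r$-th of the pairings $12|34$, $13|24$, $14|23$.
\item Voters who always turn out are added, so that the mean tally is $t_m\one+\sqrt m\,z+O(1)$ for some number $t_m$. Their dates are irrelevant.
\end{itemize}

Here $V\succeq mI$, so $\delta=O(m^{-1/2})$. Let $P_r$ be the $4\times4$ matrix whose $(i,j)$ entry is $1$ if $i$ and $j$ lie in one block of the $r$-th pairing, and $0$ otherwise. Put
\[
\Gamma=\sum_rP_r\otimes D_r,\qquad\Gamma^*=\sum_rP_r\otimes D,\qquad
Q=\Gamma-\Gamma^*=(P_1-P_2)\otimes A .
\]
By \eqref{cov} and the central limit theorem, the vectors $(T_l-t_m\one)/\sqrt m$ converge jointly to a Gaussian with mean $\mathbf z=(z,z,z,z)$. Its covariance is $I+\varepsilon\Gamma$ under $\Pi$, and $I+\varepsilon\Gamma^*$ under balanced staggering. Conditions (a) and (b) therefore give
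\[
S_s(\Pi)\to\E F\big(\mathbf z+(\varepsilon\Gamma)^{1/2}G\big),\qquad
S_s^*\to\E F\big(\mathbf z+(\varepsilon\Gamma^*)^{1/2}G\big),
\]
where $F(x_1,\dots,x_4)=\prod_lg(x_l)$.

\emph{Step 2: comparing the limits.} Write $L_\Gamma=\frac12\tr(\Gamma\nabla^2)$, and similarly for other matrices. Each derivative of $F$ is bounded, so the first limit equals
\[
\big(F+\varepsilon L_\Gamma F+\tfrac12\varepsilon^2L_\Gamma^2F\big)(\mathbf z)+O(\varepsilon^3),
\]
and the second has the same form with $\Gamma^*$. Interchanging elections $2$ and $3$ fixes $F$, $\mathbf z$ and $\Gamma^*$, and changes the sign of $Q$. So the terms linear in $Q$ vanish, and the two limits differ by $\frac12\varepsilon^2L_Q^2F(\mathbf z)+O(\varepsilon^3)$.

Let $\eta=\nabla\log F$. The Hessian of $\log F$ is block diagonal and the diagonal blocks of $Q$ are zero. Hence $L_QF=F\psi$, where $\psi=\frac12\langle\eta,Q\eta\rangle$. At $\mathbf z$ the four components of $\eta$ are equal, and the rows of $P_1-P_2$ sum to zero, so $Q\eta=0$ there. Thus $\psi$ and $\nabla\psi$ vanish at $\mathbf z$, and $\nabla^2\psi(\mathbf z)=(I\otimes H)Q(I\otimes H)$. This gives
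\[
L_Q^2F(\mathbf z)=\tfrac12\,g(z)^4\,\tr\big[(P_1-P_2)^2\big]\,\tr(AHAH)=8\,g(z)^4\mu\nu .
\]
We conclude that
\[
\lim_{m\to\infty}\big(S_s(\Pi)-S_s^*\big)=4\,g(z)^4\mu\nu\,\varepsilon^2+O(\varepsilon^3),
\]
which is negative for small $\varepsilon$. This proves the first assertion.

\emph{Step 3: scoring rules.} The regions of a scoring rule are convex. Conversely, let the rule be neutral and decisive, with one region, and hence every region, convex. We follow the separation argument of Young \cite{You}.

The regions have nonempty disjoint interiors, so some nonzero linear form $\lambda$ is nonnegative on $K_1$ and nonpositive on $K_2$. With $\sigma$ running over permutations of the parties, define for $i\ne j$
\[
\lambda_{ij}(x)=\sum_{\sigma i=1,\ \sigma j=2}\lambda(\sigma x)-\sum_{\sigma i=2,\ \sigma j=1}\lambda(\sigma x).
\]
This form is nonnegative on $K_i$ and positive on its interior. Moreover $\lambda_{ji}=-\lambda_{ij}$ and $\lambda_{\sigma i,\sigma j}(\sigma x)=\lambda_{ij}(x)$. So the value of $\lambda_{ij}$ on a single ballot is an antisymmetric function $\gamma(a,b)$ of the positions $a,b$ of $i$ and $j$.

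Suppose that $\kappa=\gamma(a,b)+\gamma(b,c)+\gamma(c,a)\ne0$ for three distinct positions. Let $\tau$ be a ballot with parties $1,2,3$ in these positions, and put
\[
x=\frac1{2\kappa}\sum_\sigma\operatorname{sgn}(\sigma)\,\sigma\tau,
\]
where $\sigma$ runs over the permutations of $\{1,2,3\}$. Then $\lambda_{12}=\lambda_{23}=\lambda_{31}=1$ at $x$. If $i,j$ are not both in $\{1,2,3\}$, then $\lambda_{ij}(x)=0$, because some transposition fixes $i$ and $j$ and negates $x$.

Add up the analogous vectors for the triples $(1,j,j+1)$, $2\le j\le q-1$. At the resulting point we have $\lambda_{12}=\lambda_{23}=\dots=\lambda_{q1}=1$. This point lies in no $K_i$, which contradicts decisiveness.

So $\kappa$ always vanishes, which means that $\gamma(a,b)=w_a-w_b$ for some numbers $w_a$, not all equal. Thus $\lambda_{ij}$ is the score of $i$ minus the score of $j$, and $i$ has a highest score throughout $K_i$. A point at which $i$ has the strictly highest score lies in no other region, and so lies in $K_i$. Taking closures, $K_i$ is exactly the region of the scoring rule.
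\end{proof}

A staggered schedule may be read as a hypergraph, with the poll dates as vertices and the elections as edges. In this language Theorem \ref{ThD} gives Sidorenko's inequality \cite{Sid} for a class of kernels.

\begin{alphatheorem}\label{ThE}
Consider an $r$-partite $r$-uniform hypergraph with $n$ edges. Attach to each vertex $v$ of the $j$-th class an independent standard Gaussian vector $G_v\in\R^{d_j}$. If $f:\R^{d_1}\times\dots\times\R^{d_r}\to[0,1]$ is upper semicontinuous and log-concave, then
\[
\E\prod_{\text{edges }(v_1,\dots,v_r)}f(G_{v_1},\dots,G_{v_r})\ge\big(\E f(G)\big)^n .
\]
\end{alphatheorem}

\begin{proof}
Each vertex class partitions the edges into at most $n$ blocks. So \eqref{cs}, with the classes as units and $k_h=n$, gives \eqref{cond}.
\end{proof}

For general kernels this inequality fails for some hypergraphs \cite{CLS}, and a counterexample for graphs has been announced in \cite{OAI}.

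\section{Discussion}

\subsection{What fails for ranked ballots}\label{sec:examples}

\emph{Merging dates can lower a sweep probability under the Borda Count.} Call the parties Left, Center and Right. Suppose that $x$ ballots rank them in this order, $y$ ballots rank them in the reverse order, and each ranking with Center first occurs $j$ times. Center wins outright exactly when $|x-y|<3j$.

Let the two outer camps have $m$ voters each, with turnout probability $1/2$. Let the centrists always vote, with $3j\sim c\sqrt{m/2}$. For three elections, Center's sweep probability tends to $\Prob(\max_l|X_l|<c)$. Here the $X_l$ are standard Gaussians, and their correlation $R_{ij}$ is the share of outer voters who hold elections $i$ and $j$ together. As $c\to0$, this probability is asymptotic to $(2c)^3(2\pi)^{-3/2}(\det R)^{-1/2}$.

Let a third of these voters pair elections $1$ and $3$, another third pair $2$ and $3$, and the rest vote separately. Then $\det R=63/81$. Now merge elections $1$ and $2$ for a third of the last group. The determinant rises to $64/81$, so for small $c$ the coarser schedule gives Center fewer sweeps.

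\medskip
\emph{The error term in Theorem \ref{ThA} cannot be dropped.} Suppose that a party wins unless three fair coins all agree. With three separate elections it sweeps with probability $27/64$. Now let coin $r$ be shared by the two elections other than $r$. If the three shared tosses agree, the party sweeps with probability $1/8$, and otherwise with probability $1/2$. The total is
\begin{equation}\label{nae}
\tfrac14\cdot\tfrac18+\tfrac34\cdot\tfrac12=\tfrac{26}{64}<\tfrac{27}{64}.
\end{equation}
This is the known failure of Sidorenko's inequality for the loose triangle; see \cite{CLS}.

It occurs under the Borda Count with five voters, if a tie counts as a win for nobody. Three voters rank Left, Center, Right and turn out with probability $1/2$. Two always vote, one ranking Right, Center, Left and the other Center, Right, Left. Center wins exactly when one or two of the first three turn out.

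\medskip
\emph{Theorem \ref{ThA} is false for the Alternative Vote.} This rule repeatedly eliminates the party that is ranked first, among those remaining, on the fewest ballots. Take nine parties $t,u,v$ and $a_r,b_r$ for $r=1,2,3$. The voters are as follows, with each ranking completed arbitrarily.
\[
\begin{array}{ccl}
\text{number}&\text{turnout probability}&\text{ranking}\\\hline
20m\text{ for each }r&1/2&a_r\ b_r\ v\ u\\
10m\text{ for each }r&1&b_r\ a_r\ v\ u\\
6m&1&t\ a_1\ a_2\ a_3\ u\ v\\
6m&1&t\ b_1\ b_2\ b_3\ u\ v\\
14m&1&u\ v\\
16m&1&v\ u
\end{array}
\]
With probability tending to one, the first three rounds eliminate one party from each pair $a_r,b_r$, and the fourth eliminates $t$. In the limit, the survivors of the pairs are chosen by three fair coins.

If the three survivors carry the same letter, then $u$ receives $6m$ ballots from $t$, and $v$ is eliminated next. Otherwise $u$ is eliminated next. Whichever of the two remains holds at least $30m$ ballots, while no rival can exceed $26m+o(m)$, so it wins.

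Thus $v$ wins unless the three coins agree. Let the supporters of $a_r$ hold the two elections other than $r$ together. Then \eqref{nae} applies in the limit. If we add a fourth, separate election, even the probability that \emph{some} party sweeps is lower than with no shared dates: it is $80/256$ rather than $82/256$.

\medskip
In the first and third examples one may add $\lfloor\sqrt m\rfloor$ voters of each ranking, with turnout probability $1/2$. This makes $V$ invertible and $\delta\to0$, and it does not change the limits.

\subsection{Electoral systems}\label{sec:systems}

Convexity of $K_s$ says that a party which wins in two electorates also wins in their union, up to ties. It is the geometric content of the consistency axiom of Smith \cite{Smi} and Young \cite{You}. Besides scoring rules, it holds when a win means being a Condorcet winner.

It fails for the Two Round System with three parties. Let $a,b,c$ have $4,3,6$ first preferences, with the supporters of $b$ ranking $a$ second. Then $a$ wins, and it also wins when the roles of $b$ and $c$ are exchanged. In the union of the two electorates, $a$ is eliminated in the first round.

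Theorem \ref{ThB} also covers parliaments. Take the constituencies as units and let a return record the seats won there. The tallies with most seats for $s$ form a convex set. The rule inside a constituency may then be anything, including the Alternative Vote. Its voters may be correlated and may be subject to fresh local shocks on each date.

Our results have three limitations. They require the same electorate and rule in every election, so they do not compare a state election with a national one, as \cite{DS} does. The error is additive, so they are informative when the outcome is in doubt. Finally, the converse in Theorem \ref{ThC} uses couples and two different budgets. We do not know whether single voters with a common budget would suffice.

\subsection{How much staggering achieves}\label{sec:designs}

The commission does not need a lottery. Suppose that all budgets equal $k$, and that the country consists of regions whose total returns have the same covariance. Give each region a partition into $k$ equal blocks, so that every two elections are simultaneous in the same number of regions. This is a resolvable block design. It has the same covariances \eqref{cov} as balanced staggering, so for convex winning regions Lemma \ref{clt} shows that it is optimal up to the same error. Four elections on two dates need only three regions, one for each pairing. Nine elections on three dates need four regions, one for each parallel class of the affine plane of order three.

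For two evenly matched parties under majority rule and $k\ge2$, formula \eqref{value} gives the limiting minimum probability that either party sweeps:
\[
2\,\E\big[\Phi(\theta Z)^n\big],\qquad\theta^2=\frac{n-k}{n(k-1)} .
\]
Here $Z$ is a standard normal variable and $\Phi$ is its distribution function. By Slepian's inequality this expression increases with $\theta$, and at $\theta=1$ it equals $2/(n+1)$.

So with a single poll date, a sweep is nearly certain. With two dates and the same grouping everywhere, its probability is $1/2$. With two dates per voter and balanced staggering, it is at most $2/(n+1)$.

\subsection{Earlier work}\label{sec:earlier}

The model of staggered schedules is that of Dubey and Sahi \cite{DS}. Gaussian limits are a standard tool in social choice, where they are mostly used to optimize the rule for a given kind of noise; see the survey \cite{Hei}. Here the rule is given and the correlations are chosen.

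Mulgund \cite{Mul} proved Theorem \ref{ThD} for $d=1$ and indicators of half-lines, and used it to settle the Weak Simplex Conjecture. Condition \eqref{cond} and the use of a common Gaussian summand come from that paper. So does the function $\mathcal T\varphi(1,\cdot)$ in the case of a half-line, together with the choice of the point at which to evaluate it.

His proof rests on a product inequality for centered log-concave functions, from the work of Nakamura and Tsuji \cite{NT} and of Milman, Nakamura and Tsuji \cite{MNT}. These extend Royen's Gaussian correlation inequality \cite{Roy}; see also \cite{CO} for related forms. Lemma \ref{sub} is close in substance to those results, and for even functions and $y=0$ it is the functional form of Royen's inequality. We have not seen the proof by the maximum principle elsewhere. The trace inequality that it uses is a case of Rotfel'd's.

The passage from convex neutral regions to scores is Young's \cite{You}. What is new here is the solution of the scheduling problem in Theorem \ref{ThB}, and the converse in Theorem \ref{ThC}, which derives consistency from the behavior of sweeps.

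\end{document}
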